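# Generic convergence of infinite products and hidden convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove converses to the theorems of Reich and Zaslavski on the generic convergence of infinite products with a common convex Lyapunov function. Let $f$ be a continuous semialgebraic function with a unique minimizer on a compact convex semialgebraic subset of $\mathbb R^n$. Then generic convergence holds if and only if $f$, extended to $\mathbb R^n$ by a distance penalty and increased by the square of one new variable, becomes convex after a homeomorphic change of coordinates. The new variable can be omitted if $n\le4$, but in general not if $n\ge5$. For all continuous functions with a unique minimizer on a compact convex set, we characterize a stronger form of genericity in a similar way. For uniformly continuous functions attaining their minimum on a bounded, closed and convex subset of a Banach space, we show that generic convergence implies hidden convexity with an auxiliary Hilbert space variable.

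2020 *Mathematics Subject Classification.* 37B25, 54E52, 57N60, 90C26.

*Key words and phrases.* Cell-like mapping, generic property, hidden convexity, infinite product, Lyapunov function.

## 1. Introduction

A minimization algorithm for a function $f$ can be modeled by a sequence of mappings, none of which increases $f$. Gabour, Reich and Zaslavski [7], [15] showed that if $f$ is convex and uniformly continuous, then most such algorithms, in the sense of Baire category, succeed from every starting point. Reich and Zaslavski [16] later proved the generic convergence of infinite products for bounded, lower semicontinuous convex functions whose minimum is well posed and is attained at a point of continuity $x_*$. Their proof uses convexity through the perturbation $A\mapsto(1-\gamma)A+\gamma x_*$, but their conclusions make sense for any function. We ask for which functions these conclusions are true. For the classes considered below, they force the function to be convex, up to additional variables and a change of coordinates.

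Throughout the paper, $K$ is a nonempty, bounded, closed and convex subset of a Banach space, and $f:K\to\mathbb R$ is a uniformly continuous function which attains its minimum $m$ at a point $x_*$. We do not assume that $f$ is convex.

We use the spaces of [16]. The set $\mathfrak A$ consists of the uniformly continuous mappings $A:K\to K$ satisfying
$$f(Ax)\le f(x),\quad x\in K.$$
It is complete in the metric $\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|$ and contains the identity $I$. The set $\mathfrak M$ of all sequences $\{A_i\}_{i=1}^\infty\subset\mathfrak A$ carries the *weak* (product) topology and the *strong* topology, which is given by the complete metric $\sup_i\rho(A_i,B_i)$. The uniformly equicontinuous sequences form a strongly closed subset $\mathfrak M_u$.

A sequence $\{A_i\}\in\mathfrak M$ is called

- *minimizing* if $f(A_k\cdots A_1x)\to m$ for each $x\in K$;
- *convergent* if $A_k\cdots A_1x\to x_*$ uniformly in $x\in K$;
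- *strictly convergent* if $A_{r(k)}\cdots A_{r(1)}x\to x_*$ uniformly in $x\in K$ and $r:\mathbb N\to\mathbb N$.

A single mapping is convergent if the corresponding constant sequence is. The conclusions of Theorems 1.3–1.5 of [16] are as follows.

**(G1)** The convergent sequences contain a countable intersection of weakly open, strongly dense subsets of $\mathfrak M$.

**(G2)** The strictly convergent sequences are residual in $\mathfrak M_u$ with the strong topology.

**(G3)** The convergent mappings are residual in $\mathfrak A$.

By Baire's theorem, each of these properties implies the next one.

**(D)** Every constant sequence in $\mathfrak M$ is a strong limit of minimizing sequences.

Contractible spaces are understood to be nonempty. We say that a set $C$ is *contractible at* a point $z$ if every neighborhood $U$ of $z$ contains a neighborhood $V$ of $z$ such that $V\cap C$ is nonempty and null-homotopic in $U\cap C$.

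For $K\subset\mathbb R^n$, let $P$ be the nearest point projection onto $K$ in the Euclidean norm $|\cdot|$. We extend $f$ by
$$\tilde f(x)=f(Px)+|x-Px|,\quad x\in\mathbb R^n. \tag{1.1}$$

We prove four theorems. The first two settle the question for semialgebraic problems.

**Theorem 1.1.** *Let $K\subset\mathbb R^n$ and $f$ be semialgebraic, and let $x_*$ be the only minimizer of $f$. The following conditions are equivalent.*

(a) *Properties* (G1), (G2) *and* (G3) *hold.*

(b) *Property* (D) *holds.*

(c) *For each $z\in K\setminus\{x_*\}$, the set $\{x\in K:f(x)<f(z)\}$ is contractible at $z$.*

(d) *There is a homeomorphism $h$ of $\mathbb R^{n+1}$ such that*
$$\tilde f(x)+t^2=m+|h(x,t)|^2,\quad x\in\mathbb R^n,\ t\in\mathbb R.$$

(e) *For some $k\ge0$ there are a homeomorphism $h$ of $\mathbb R^{n+k}$ and a convex function $\varphi$ on $\mathbb R^{n+k}$ such that $\tilde f(x)+|t|^2=\varphi(h(x,t))$ for all $x\in\mathbb R^n$ and $t\in\mathbb R^k$.*

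**Theorem 1.2.** *If $n\le4$ in Theorem 1.1, then conditions* (a)–(e) *hold if and only if $\tilde f=m+|h|^2$ for some homeomorphism $h$ of $\mathbb R^n$.*

*For each $n\ge5$ there is a continuous semialgebraic function on an $n$-dimensional cube which has a unique minimizer and satisfies* (a)–(e)*, but which is not convex in any topological chart about a certain interior point.*

The third theorem requires neither semialgebraicity nor finite dimension. It characterizes the functions for which all mappings can be improved by a single continuous perturbation, as they are in [16]. Let $Q=[0,1]^{\mathbb N}$.

**Theorem 1.3.** *Let $K$ be compact and let $x_*$ be the only minimizer of $f$. The following conditions are equivalent, and they imply* (G1)–(G3).

(a) *There is a continuous mapping $(\gamma,A)\mapsto A_\gamma$ from $[0,1]\times\mathfrak A$ into $\mathfrak A$ such that $A_0=A$, and $f(A_\gamma x)<f(x)$ whenever $\gamma>0$ and $x\ne x_*$.*

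(b) *There is a homeomorphism of $K\times[0,\infty)\times Q$ onto $[0,\infty)\times Q$ whose first coordinate at $(x,t,q)$ is $f(x)-m+t$.*

The last theorem needs only our standing assumptions.

**Theorem 1.4.** *Let $H$ be an infinite-dimensional Hilbert space whose density character is at least that of $K$, and let $\ell\in H^*\setminus\{0\}$. The following conditions are equivalent.*

(a) *The set $\{x\in K:f(x)<s\}$ is contractible for each $s>m$.*

(b) *There is a homeomorphism $h:K\times H\to H$ such that*
$$f(x)+e^{\ell(u)}=m+e^{\ell(h(x,u))},\quad x\in K,\ u\in H.$$

*Both conditions follow from* (D)*, and hence from any one of* (G1)–(G3).

The conditions of Theorem 1.4 are not sufficient for (D). The function $\min\{x,1\}$ on $[0,2]$ satisfies them, but violates condition (c) of Theorem 1.1. We do not obtain an exact characterization of (G1)–(G3) for arbitrary continuous functions.

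Convexifying coordinates for smooth Lyapunov functions with no critical point other than the minimizer go back to Wilson [23] and to Grüne, Sontag and Wirth [9], with some restrictions on the dimension. Here critical points and nonsmoothness are allowed, and the coordinates are derived from a dynamical hypothesis. Condition (c) is the contractibility of the descending links of piecewise linear Morse theory [1]. Grunert, Kühnel and Rote [10] showed that homological and strong regularity of piecewise linear functions agree in dimensions at most four, and separated them in higher dimensions by means of Mazur's manifold. Theorem 1.2 rests on the same phenomenon. Lemma 2.2 adapts Ważewski's retract principle, and the last step in the proof of Theorem 1.4 is the infinite repetition device of Eilenberg and Mazur (compare [13]).

Section 2 collects the topological facts we use and proves three lemmata. Theorems 1.1 and 1.2 are proved in Section 3, and Theorems 1.3 and 1.4 in Section 4.

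## 2. Auxiliary results

**Lemma 2.1.** *Let $K$ be compact and let $x_*$ be the only minimizer of $f$. Suppose that $(\gamma,x)\mapsto S_\gamma x$ is a continuous mapping of $[0,1]\times K$ into $K$ such that $S_0=I$ and*
$$f(S_\gamma x)-m\le(1-\gamma)(f(x)-m). \tag{2.1}$$
*Then* (G1)–(G3) *hold.*

**Proof.** We follow the scheme of [16]. Let $\omega$ be the modulus of continuity of $f$. Given $\epsilon>0$ and $\gamma\in(0,1)$, choose $k=k(\epsilon,\gamma)$ and $\delta=\delta(\epsilon,\gamma)>0$ such that
$$(1-\gamma)^k(\max f-m)+\omega(\delta)/\gamma\le\epsilon.$$
If $A,B\in\mathfrak A$ and $\rho(B,S_\gamma A)\le\delta$, then
$$f(Bx)-m\le(1-\gamma)(f(x)-m)+\omega(\delta),\quad x\in K.$$
Hence any product of $k$ such mappings $B$, possibly corresponding to different $A$, sends $K$ into $\{f\le m+\epsilon\}$. Further factors from $\mathfrak A$ keep it there.

Let $\mathcal U_\epsilon$ be the union, over all $\{A_i\}\in\mathfrak M$ and $\gamma\in(0,1)$, of the sets
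$$\{\{B_i\}\in\mathfrak M:\ \rho(B_i,S_\gamma A_i)<\delta(\epsilon,\gamma),\ i\le k(\epsilon,\gamma)\}.$$
This set is weakly open. It is strongly dense because $S_\gamma\to I$ uniformly as $\gamma\to0$. The sets $\{f\le m+\epsilon\}$ shrink to $x_*$, so every element of $\bigcap_j\mathcal U_{1/j}$ is convergent. This proves (G1).

For (G2), use instead the open balls of radius $\delta(\epsilon,\gamma)$ in $\mathfrak M_u$ about the sequences $\{S_\gamma A_i\}$, where $\{A_i\}\in\mathfrak M_u$. For (G3), use the corresponding balls in $\mathfrak A$. □

We abbreviate "piecewise linear" to PL and refer to [17] for basic PL topology. A polyhedron $Z$ is a *homology $d$-manifold* if $H_*(Z,Z\setminus\{z\})\cong H_*(\mathbb R^d,\mathbb R^d\setminus\{0\})$ for all $z\in Z$. A space is *acyclic* if it has the integral homology of a point. We need the following results.

**(T1)** If $g$ is a continuous semialgebraic function on a compact semialgebraic set $C$, then there are a finite simplicial complex $L$ and a semialgebraic homeomorphism $\tau:|L|\to C$ such that $g\circ\tau$ is affine on each simplex [3]. Semialgebraically homeomorphic compact polyhedra are PL homeomorphic [18].

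**(T2)** If $p:Y\to Z$ is a proper surjection between Euclidean neighborhood retracts whose fibers are contractible polyhedra, then $p^{-1}(U)\to U$ is a homotopy equivalence for every open $U\subset Z$ [11].

**(T3)** A polyhedral homology $d$-manifold is a topological manifold if $d\le3$, and also if $d\ge5$ and the links of all its points are simply connected. The first case is classical; for the second see [5], [8].

**(T4)** A surjection between closed topological $d$-manifolds, $d\ne4$, whose fibers are contractible polyhedra is a uniform limit of homeomorphisms [19]. For $d=3$ this is Armentrout's theorem combined with the Poincaré conjecture, proved by Perelman (see [14]).

**(T5)** The homeomorphism group of a closed manifold is locally contractible (Černavskii; see [6]).

Let $g$ be a PL function on a polyhedron, let $z$ be a point of it, and put $c=g(z)$. A *conical neighborhood* of $z$ is an open set $O$ which is star-shaped about $z$ and on whose segments issuing from $z$ the function $g$ is affine. Set
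$$O^-=O\cap\{g<c\},\qquad O^+=O\cap\{g>c\},\qquad O^0=(O\setminus\{z\})\cap\{g=c\}.$$
Radial contraction preserves the sign of $g-c$ and moves each compact subset of $O$ into any smaller conical neighborhood. Passing to a smaller conical neighborhood therefore induces homotopy equivalences of $O^-$, $O^+$, $O^0$ and $O^-\cup O^0$. In particular, $\{g<c\}$ is contractible at $z$ if and only if $O^-$ is contractible.

**Lemma 2.2.** *Let $K\subset\mathbb R^n$ and $f$ be semialgebraic, and suppose that $\{f<f(z)\}$ is not contractible at $z\in K$. Then there are $A\in\mathfrak A$ and $\delta>0$ with the following property. For each $\{B_i\}\in\mathfrak M$ with $\sup_i\rho(B_i,A)\le\delta$, there is $y\in K$ such that*
$$f(B_k\cdots B_1y)\ge f(z)\quad\text{for all }k.$$

**Proof.** By (T1), we identify $K$ with a finite complex on whose simplices $f$ is affine. This identification is uniformly continuous in both directions. After a subdivision, $z$ is a vertex. Put $c=f(z)$, denote the barycentric coordinates by $\lambda_v$, and set
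$$O=\{\lambda_z>0\},\qquad N=\{\lambda_z\ge1/2\},\qquad N^-=N\cap O^-.$$
The set $N$ is compact and contractible. The radial retraction $r:O\to N$ preserves the sign of $f-c$. For $y\in O$ define
$$Ry=y+\sum_{v:\,f(v)\ge c}\lambda_v(y)(z-v).$$
Then $Ry$ lies in every simplex containing $y$, and $f(Ry)\le f(y)$.

Let $\Lambda=\{y:\lambda_z(y)=1/2,\ Ry=y\}$. Moving first along $[y,Ry]$ and then along the ray from $z$ gives deformation retractions of both $O^-$ and $N^-$ onto $\Lambda$. Consequently, $N^-$ is not contractible.

Define $A\in\mathfrak A$ by
$$Ay=y+\min\{1,2\lambda_z(y)\}(Ry-y)\quad\text{for }y\in O,\qquad Ay=y\quad\text{otherwise}.$$
This mapping is the identity on $\Lambda$. The compact set $A(N)=R(N)$ is contained in $\{z\}\cup O^-$, and hence in the open set $\operatorname{int}N\cup O^-$. So there is $\delta>0$ such that every $B\in\mathfrak A$ with $\rho(B,A)\le\delta$ satisfies
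$$B(N)\subset N\cup O^-, \tag{2.2}$$
and $B|_\Lambda$ is homotopic in $O^-$ to the inclusion.

Suppose that $\rho(B_i,A)\le\delta$ for all $i$, and put $C_i=rB_i|_N:N\to N$. Each $C_i$ maps $N^-$ into itself. Since $\Lambda$ is a deformation retract of $N^-$, the restriction $C_i:N^-\to N^-$ is homotopic to the identity.

If $C_k\cdots C_1(N)\subset N^-$ for some $k$, then $N^-$ is nonempty and its identity mapping is homotopic to a mapping which factors through $N$. This would make $N^-$ contractible. Therefore the decreasing compact sets
$$\{y\in N:f(C_k\cdots C_1y)\ge c\},\quad k=1,2,\dots,$$
are nonempty and have a common point $y$. Since $r(O^-)\subset N^-$, inclusion (2.2) shows by induction that $C_k\cdots C_1y=B_k\cdots B_1y$ for all $k$. Lemma 2.2 is proved. □

**Lemma 2.3.** *Let $g$ be a PL function on a compact PL $d$-manifold $M$, and let $Z=g^{-1}(c)$ be nonempty and disjoint from $\partial M$. Suppose that $O^-$ is contractible at every point of $Z$. Then the following assertions hold.*

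(i) *$Z$ is a homology $(d-1)$-manifold. At every point of $Z$, the set $O^-\cup O^0$ is contractible and $O^+$ is acyclic.*

(ii) *Suppose also that $d\ne5$, that $Z$ is a topological manifold, and that $O^+$ is contractible at every point of $Z$. Then $g$ is a trivial topological bundle over a neighborhood of $c$.*

**Proof.** Triangulate $M$ and the line so that $g$ is simplicial and $a<c<b$ are consecutive vertices, with $g^{-1}[a,b]$ disjoint from $\partial M$. Each point of $g^{-1}(a,c)$ is uniquely of the form $(1-\theta)u+\theta w$, where $0<\theta<1$ and the points $u\in g^{-1}(a)$ and $w\in Z$ lie in a common simplex. The level $Y=g^{-1}((a+c)/2)$ contains no vertex, so it is a closed PL $(d-1)$-manifold. Define
$$p:Y\to Z,\qquad p\Big(\frac{u+w}2\Big)=w,$$
$$q:Y\times(0,1]\to g^{-1}(a,c],\qquad q\Big(\frac{u+w}2,\theta\Big)=(1-\theta)u+\theta w.$$
The mapping $q$ is proper. It sends $Y\times(0,1)$ homeomorphically onto $g^{-1}(a,c)$, and $q(\cdot,1)=p$.

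Let $z\in Z$, and let $O$ be the open star of the simplex whose interior contains $z$. Moving $w$ linearly to $z$ and $\theta$ to $1/2$ is a deformation retraction of $O^-$ onto $p^{-1}(z)$. Thus $p$ and $q$ are surjections whose fibers are contractible polyhedra.

(i) By (T2) and duality in $Y$,
$$H_j(Z,Z\setminus\{z\})\cong H_j(Y,Y\setminus p^{-1}(z))\cong H^{d-1-j}(p^{-1}(z)).$$
Here we use that the contractible polyhedron $p^{-1}(z)$ has an orientable neighborhood. Hence $Z$ is a homology $(d-1)$-manifold.

The set $O^-\cup O^0$ is open in $g^{-1}(a,c]$. By (T2), it is homotopy equivalent to its preimage under $q$. This preimage is a manifold with boundary whose interior is homeomorphic to $O^-$. So $O^-\cup O^0$ is contractible.

Finally, $O\setminus\{z\}$ is homeomorphic to $S^{d-1}\times(0,1)$ in such a way that the sign of $g-c$ depends only on the first coordinate. The part of the sphere where $g\le c$ is a contractible compact polyhedron. Its complement is acyclic by Alexander duality, and therefore so is $O^+$.

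(ii) By (T4), there are homeomorphisms $p_j:Y\to Z$ tending uniformly to $p$. The homeomorphisms $p_{j+1}p_j^{-1}$ of $Z$ tend uniformly to the identity. By (T5), for large $j$ they can be joined to it by paths of homeomorphisms whose diameters tend to zero. Concatenation yields a continuous family $\pi_\theta:Y\to Z$, $0<\theta\le1$, such that $\pi_1=p$ and $\pi_\theta$ is a homeomorphism for $\theta<1$. The formula
$$q(y,\theta)\mapsto\big(\pi_\theta(y),\,(1-\theta)a+\theta c\big)$$
defines a continuous proper bijection, and hence a homeomorphism, of $g^{-1}(a,c]$ onto $Z\times(a,c]$. Its second coordinate is $g$, and it sends $z\in Z$ to $(z,c)$. The same argument applied to $-g$ gives a trivialization over $[c,b)$. The two trivializations agree on $Z$, which completes the proof. □

## 3. Proofs of Theorems 1.1 and 1.2

**Proof of Theorem 1.1.** The implications (a)⇒(b) and (d)⇒(e) are immediate, and (b)⇒(c) follows from Lemma 2.2.

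Assume (e). Let $\pi:\mathbb R^{n+k}\to\mathbb R^n$ be the coordinate projection, and put
$$S_\gamma x=P\pi h^{-1}\big((1-\gamma)h(x,0)+\gamma h(x_*,0)\big),\quad x\in K.$$
Then $S_0=I$. By (1.1), we have $f(P\pi h^{-1}(w))\le\varphi(w)$ for all $w$. The convexity of $\varphi$ now gives (2.1), and Lemma 2.1 yields (a).

It remains to prove (c)⇒(d). We proceed in four steps.

*Step 1. The set $\{\tilde f<\tilde f(z)\}$ is contractible at every $z\in\mathbb R^n\setminus\{x_*\}$.*

Let $z\in K$, and let $V$ be an open ball centered at $z$. For $x\in V$, the segment from $x$ to $Px$ lies in $V$, and $\tilde f$ does not increase along it. Hence $V\cap\{\tilde f<f(z)\}$ deformation retracts onto its intersection with $K$, and (c) applies.

Now let $z\notin K$. The set $\Sigma=\{y:|y-Py|=1\}$ is the boundary of a convex body. The mapping $(y,r)\mapsto Py+r(y-Py)$ is a homeomorphism of $\Sigma\times(0,\infty)$ onto $\mathbb R^n\setminus K$, and it transforms $\tilde f$ into $f(Py)+r$. Thus $\tilde f$ is one of the coordinates of a topological chart about $z$, and the assertion follows.

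Fix $c>m$ and a cube whose interior contains the compact set $\{\tilde f\le c+1\}$. By (T1), a homeomorphism transforms the restriction of $\tilde f$ to this cube into a PL function $g$ on a PL $n$-ball $M$. By Step 1, Lemma 2.3(i) applies to $Z=g^{-1}(c)$.

*Step 2. If $n\le4$, then $\tilde f$ is a trivial bundle over a neighborhood of $c$.*

By (T3), $Z$ is a manifold. At a point $z\in Z$, the acyclic set $O^+$ is homotopy equivalent to a subpolyhedron of the link $S^{n-1}$ of $z$. Indeed, the deformation in the proof of Lemma 2.2 applies to $-g$.

A regular neighborhood of this subpolyhedron is a compact acyclic $(n-1)$-manifold in $S^{n-1}$. For $n\le3$ it is clearly a ball. For $n=4$ its boundary is a $2$-sphere, so it is a ball by Alexander's theorem. Thus $O^+$ is contractible, and Lemma 2.3(ii) applies.

*Step 3. If $n\ge5$, then $\tilde f(x)+|t|$ is a trivial bundle over a neighborhood of $c$.*

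We verify the hypotheses of Lemma 2.3(ii) for the PL function
$$G(y,t)=g(y)+|t|$$
on $M\times[-T,T]$, where $T>c+1-m$. Put $Z'=G^{-1}(c)$. Near a point of $Z'$ with $t\ne0$, the function $G$ is a PL coordinate. Its lower and upper sets are contractible at such a point, and the link of the point in $Z'$ is an $(n-1)$-sphere.

Consider a point $(z,0)$ with $z\in Z$, and let $O$ be a conical neighborhood of $z$ for $g$. We compute the local homotopy types for $G$ in the conical neighborhood $O\times\mathbb R$. The part of it where $G<c$ deformation retracts onto $O^-\times\{0\}$, and so is contractible. By Lemma 2.3(i), $Z'$ is a homology $n$-manifold.

The part of $O\times\mathbb R$ where $G>c$ is the union of the open sets
$$V_\pm=\{(y,t)\in O\times\mathbb R:\ \pm t>c-g(y)\}.$$
Each of them is homeomorphic to $O\times(0,\infty)$ and is therefore contractible. Their intersection
$$V_+\cap V_-=\{(y,t)\in O\times\mathbb R:\ |t|<g(y)-c\}$$
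deformation retracts onto $O^+\times\{0\}$, which is acyclic. By the van Kampen and Mayer–Vietoris theorems, $V_+\cup V_-$ is simply connected and acyclic. Hence it is contractible.

The set $Z'\cap(O\times\mathbb R)$ with the point $(z,0)$ removed consists of the two graphs $t=\pm(c-g(y))$ over $O^-\cup O^0$, which meet along $O^0$. By Lemma 2.3(i), the graphs are contractible. The set $O^0$ is nonempty and connected, because $Z$ is a homology manifold of dimension at least two. It follows that the link of $(z,0)$ in $Z'$ is simply connected.

By (T3), $Z'$ is a topological manifold. Lemma 2.3(ii) now applies with $d=n+1\ge6$.

*Step 4. Construction of $h$.*

If $n\le4$, put $d=n$ and $F=\tilde f$. If $n\ge5$, put $d=n+1$ and $F(x,t)=\tilde f(x)+|t|$. In both cases $F$ is a proper function on $\mathbb R^d$ with a unique minimizer $w_*$. By Steps 2 and 3, it is a locally trivial bundle over $(m,\infty)$, and hence a trivial one.

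In the PL coordinates used above, a level set with value sufficiently close to $m$ lies in the star of $w_*$ and meets each ray from $w_*$ exactly once. So the fiber is $S^{d-1}$, and there is a homeomorphism
$$(\xi,F):\mathbb R^d\setminus\{w_*\}\to S^{d-1}\times(m,\infty).$$
Set $h(w)=\sqrt{F(w)-m}\,\xi(w)$ for $w\ne w_*$, and $h(w_*)=0$. This is a continuous proper bijection of $\mathbb R^d$, hence a homeomorphism, and
$$F=m+|h|^2. \tag{3.1}$$
To obtain (d), use the homeomorphism $(x,t)\mapsto(h(x),t)$ if $n\le4$, and $(x,t)\mapsto h(x,t|t|)$ if $n\ge5$. This completes the proof of Theorem 1.1. □

**Proof of Theorem 1.2.** For $n\le4$, the asserted representation is (3.1). Conversely, it implies (e) with $k=0$.

Let $n\ge5$. There is a compact contractible PL $(n-1)$-manifold $W$ such that $\partial W$ is not simply connected and $W\times[0,1]$ is a PL ball. For $n=5$ this is due to Mazur [12]. For $n\ge6$ it follows from [4] and the h-cobordism theorem [17]. Since $W$ lies in the boundary of $W\times[0,1]$, we may regard it as a PL submanifold of $S=\partial[-1,1]^n$.

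Put $K=[-2,2]^n$, and take a fine triangulation of $K$ in which $W$ is a full subcomplex. Let $\chi:K\to[0,1]$ be the simplicial function equal to $0$ at the vertices of $W$ and to $1$ at all other vertices. Then $D=\{\chi\le1/2\}$ is a regular neighborhood of $W$, and we may assume that $D\subset\operatorname{int}K\setminus\{0\}$. Since $S$ is bicollared, $D$ is PL homeomorphic to $W\times[0,1]$, and so is a PL ball.

The join segments in the simplices, and the cone structure of the ball $D$ about an interior point $z$, give semialgebraic homeomorphisms
$$\alpha:\partial D\times(0,1]\to D\setminus W,\qquad \beta:\partial D\times(0,1]\to D\setminus\{z\}$$
with $\alpha(y,1)=\beta(y,1)=y$. Define $q:K\to K$ to be the identity off $D$, to be $\beta\alpha^{-1}$ on $D\setminus W$, and to send $W$ to $z$. This continuous semialgebraic surjection collapses $W$ and makes no other identifications. Hence the formula
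$$f(q(x))=\|x\|_\infty,\quad x\in K,$$
defines a continuous semialgebraic function $f$ whose only minimizer is $0$.

Near any point other than $z$, the mapping $q^{-1}$ transforms $f$ into a norm. So (c) holds at all points other than $z$ and $0$. A base of neighborhoods of $z$ is given by the sets
$$q(\{sy:\ y\in W',\ |s-1|<\epsilon\}),$$
where $W'$ is the interior of a regular neighborhood of $W$ in $S$ and $0<\epsilon<1$. The part of such a set where $f<1$ is homeomorphic to $W'\times(1-\epsilon,1)$, which is contractible. Thus (c) holds at $z$ as well.

The level set $f^{-1}(1)$ is homeomorphic to $S/W$. Near $z$ it is an open cone over $\partial W$, which is not locally Euclidean at its vertex because $\partial W$ is not simply connected. On the other hand, a level set of a convex function on an open convex set is a manifold near each point which is not a minimizer. Since $z$ is not a local minimizer of $f$, no chart about $z$ makes $f$ convex. Theorem 1.2 is proved. □

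## 4. Proofs of Theorems 1.3 and 1.4

**Proof of Theorem 1.3.** Assume (b), denote the homeomorphism by $h$, and fix $q_0\in Q$. If $h(x,0,q_0)=(s,q)$, let $S_\gamma x$ be the $K$-coordinate of $h^{-1}((1-\gamma)s,q)$. These mappings satisfy the hypotheses of Lemma 2.1, so (G1)–(G3) hold. Condition (a) holds with $A_\gamma=S_\gamma A$.

Assume (a), and put $S_\gamma=I_\gamma$. For $x\in K$, the sequence $f(S_1^kx)$ is nonincreasing. Every cluster point $y$ of $\{S_1^kx\}$ therefore satisfies $f(S_1y)=f(y)$, so that $y=x_*$. By Dini's theorem, $f(S_1^kx)\to m$ uniformly on $K$.

Define a continuous mapping $\Gamma:K\times[0,\infty)\to K$ by
$$\Gamma(x,k+\gamma)=S_\gamma S_1^kx,\quad k=0,1,\dots,\quad 0\le\gamma\le1,$$
and set
$$\phi(x,\tau)=\sup_{\sigma\ge\tau}f(\Gamma(x,\sigma)),\qquad \psi(x,\tau)=f(x)-(1-e^{-\tau})\big(f(x)-\phi(x,\tau)\big).$$
Since $f(\Gamma(x,\tau))\to m$ uniformly as $\tau\to\infty$, both functions are continuous and tend uniformly to $m$. Moreover, $\phi(x,\tau)<f(x)$ if $x\ne x_*$ and $\tau>0$. Hence $\psi(x,\cdot)$ decreases strictly from $f(x)$ to $m$ when $x\ne x_*$. We also have $f\circ\Gamma\le\phi\le\psi$.

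For $s>m$, let $\tau(x,s)$ be the least $\tau\ge0$ such that $\psi(x,\tau)\le s$. This function vanishes near $\{x_*\}\times(m,\infty)$ and is continuous elsewhere by strict monotonicity. Put
$$\beta(x,s)=\Gamma(x,\tau(x,s))\quad\text{for }s>m,\qquad \beta(x,m)=x_*.$$
Then $f(\beta(x,s))\le s$, which shows that $\beta$ is continuous at $s=m$ too. In addition, $\beta(x,s)=x$ whenever $f(x)\le s$.

Thus $(x,s)\mapsto(\beta(x,s),s)$ is a fiber-preserving retraction of $K\times[m,\infty)$ onto the epigraph $E=\{(x,s):f(x)\le s\}$. It follows that $E\to[m,\infty)$ is a proper Hurewicz fibration whose fibers are compact absolute retracts.

We now use a theorem of Chapman and Ferry [2]: if $E\to J$ is a proper Hurewicz fibration of a separable metric space over an interval, and its fibers are absolute neighborhood retracts, then $E\times Q\to J$ is a locally trivial bundle. Such a bundle is trivial, and in our case its fiber over $m$ is $\{x_*\}\times Q$. Identifying $K\times[0,\infty)$ with $E$ by $(x,t)\mapsto(x,f(x)+t)$, we obtain (b). Theorem 1.3 is proved. □

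For the last theorem we use three results of Toruńczyk.

- Every open cover of an open subset of a Hilbert space admits a subordinate smooth partition of unity [20].
- Every infinite-dimensional Fréchet space is homeomorphic to the infinite-dimensional Hilbert space of the same density character [22].
- If $Y$ is a completely metrizable absolute retract and $H$ is an infinite-dimensional Hilbert space whose density character is at least that of $Y$, then $Y\times H$ is homeomorphic to $H$ [21], [22].

The main step is the following lemma.

**Lemma 4.1.** *Let $H$ be an infinite-dimensional Hilbert space, and let $g:H\to\mathbb R$ be continuous with $g(0)=\min g=m$. Suppose that $U_s=\{g<s\}$ is contractible for each $s\in J=(m,\infty)$. Put $E=\{(x,s)\in H\times\mathbb R:g(x)<s\}$. Then there is a homeomorphism of $E\times H$ onto $J\times H$ which preserves the coordinate $s$.*

**Proof.** Choose a smooth function $\varrho:E\to(0,1]$ which does not exceed the distance to $(H\times\mathbb R)\setminus E$.

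*Step 1. One can assign to each $(x,s)\in E$ a $C^1$ path from $0$ to $x$ in $U_s$, continuously in the $C^1$ norm.*

For $e=(x_e,s_e)\in E$, choose $r_e\in(g(x_e),s_e)$ and $\epsilon_e>0$ such that the open ball $B(x_e,2\epsilon_e)$ lies in $U_{r_e}$. The sets $B(x_e,\epsilon_e)\times(r_e,\infty)$ form an open cover of $E$. Let $\mathcal N$ be its nerve, and let $\kappa:E\to|\mathcal N|$ be given by a subordinate locally finite partition of unity. Let $\iota:|\mathcal N|\to H$ be affine on simplices and send the vertex $e$ to $x_e$.

For a simplex $\sigma$, put $r(\sigma)=\max_{e\in\sigma}r_e$, and let $e_0\in\sigma$ have the largest radius $\epsilon_e$. Then
$$\iota(\sigma)\cup\bigcap_{e\in\sigma}B(x_e,\epsilon_e)\subset B(x_{e_0},2\epsilon_{e_0})\subset U_{r(\sigma)}. \tag{4.1}$$
The sets $U_r$ are contractible, contain $0$ and increase with $r$. By induction on dimension, $\iota$ therefore extends to the cone over $|\mathcal N|$ so that the apex is sent to $0$ and the cone over each $\sigma$ is sent into $U_{r(\sigma)}$.

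If $\sigma$ is the smallest simplex containing $\kappa(x,s)$, then $r(\sigma)<s$. Follow the image of the cone line from $0$ to $\iota\kappa(x,s)$, and then the segment to $x$. By (4.1), this is a path $\Gamma_{x,s}:[0,1]\to U_s$. It depends continuously on $(x,s)$ in the uniform norm.

To smooth these paths, consider the $C^1$ paths $\gamma$ from $0$ to $x$ such that
$$\|\gamma-\Gamma_{x,s}\|_\infty<\min_\tau\varrho(\Gamma_{x,s}(\tau),s).$$
They lie in $U_s$ and form a nonempty convex set. If $\gamma$ belongs to this set, then $\tau\mapsto\gamma(\tau)+\tau(x'-x)$ belongs to the corresponding set for all $(x',s')$ near $(x,s)$. A partition of unity completes Step 1.

*Step 2. Two descriptions of a path space.*

Put $L=C([0,1],H)$ and
$$\mathcal P=\{(\gamma,s)\in C^1([0,1],H)\times J:\ \gamma(0)=0,\ \gamma([0,1])\subset U_s\},$$
$$\Omega=\{(\gamma,s)\in\mathcal P:\ \gamma(1)=0\}.$$
For $u\in L$ and $s\in J$, consider in $U_s$ the equation
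$$y'(\tau)=\varrho(y(\tau),s)\,u(\tau). \tag{4.2}$$
Its solutions have bounded speed. By Gronwall's inequality, $(y(\tau),s)$ stays at a positive distance from the complement of $E$. Hence every solution extends to $[0,1]$, and (4.2) defines diffeomorphisms $\Phi^{u,s}_\tau$ of $U_s$ with $\Phi^{u,s}_0$ equal to the identity. By the standard theorems on dependence on parameters, these mappings, their inverses, and their first derivatives in $\tau$ and $y$ are jointly continuous in $(u,s,\tau,y)$.

The mapping $(\gamma,s)\mapsto(\gamma'/\varrho(\gamma,s),s)$ is therefore a homeomorphism
$$\mathcal P\cong L\times J. \tag{4.3}$$
Its inverse sends $(u,s)$ to the path $\tau\mapsto\Phi^{u,s}_\tau(0)$.

Let $u(x,s)\in L$ correspond under (4.3) to the path constructed in Step 1. Then $\Phi_1^{u(x,s),s}(0)=x$. Assign to $(x,s)\in E$ and $(\eta,s)\in\Omega$ the path
$$\gamma(\tau)=\Phi_\tau^{u(x,s),s}(\eta(\tau)).$$
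From $(\gamma,s)\in\mathcal P$ we recover first $x=\gamma(1)$, and then $\eta$ by applying the inverse diffeomorphisms. Both operations are continuous. Writing $\times_J$ for the fiber product over $J$, we obtain a homeomorphism
$$E\times_J\Omega\cong\mathcal P. \tag{4.4}$$
Both (4.3) and (4.4) preserve $s$.

*Step 3. Infinite repetition.*

Let $E^\infty$ and $\Omega^\infty$ be the fiber products over $J$ of countably many copies of $E$ and $\Omega$, respectively. By (4.3) and (4.4),
$$L^{\mathbb N}\times J\cong E^\infty\times_J\Omega^\infty\cong E\times_J(E^\infty\times_J\Omega^\infty)\cong E\times L^{\mathbb N},$$
and all these homeomorphisms preserve $s$. The Fréchet space $L^{\mathbb N}$ has the same density character as $H$, so it is homeomorphic to $H$. Lemma 4.1 is proved. □

**Proof of Theorem 1.4.** We first show that (D) implies (a). Let $s>m$, put $U=\{f<s\}$, and let $\alpha$ be a continuous mapping of a sphere into $U$. Since $K$ is convex, $\alpha$ extends to a mapping $\bar\alpha$ of the ball into $K$.

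Choose $\delta>0$ such that $\omega(\delta)<s-\max(f\circ\alpha)$, where $\omega$ is the modulus of continuity of $f$. By (D), there is a minimizing sequence $\{B_i\}$ with $\rho(B_i,I)\le\delta$ for all $i$. Put $T_0=I$ and $T_k=B_k\cdots B_1$. The linear homotopy between $T_{k-1}\alpha$ and $T_k\alpha$ takes its values in $U$. By Dini's theorem, so does $T_k\bar\alpha$ for large $k$. Hence $\alpha$ is null-homotopic in $U$.

Thus the nonempty set $U$ is weakly contractible. Being open in a convex set, it is an absolute neighborhood retract, and so it is contractible.

Assume (b). The set $\{(x,u):f(x)+e^{\ell(u)}<s\}$ is homeomorphic to the product of $\{f<s\}$ and an open half-space. It is also mapped by $h$ onto an open half-space. This proves (a).

Finally, assume (a). Choose a homeomorphism of $K\times H$ onto $H$ which sends $(x_*,0)$ to $0$. It transforms the function $(x,v)\mapsto f(x)$ into a function $g$ satisfying the hypotheses of Lemma 4.1. Since $\ker\ell$ is isomorphic both to $H$ and to $H\times H$, we have homeomorphisms
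$$K\times H\cong(K\times H)\times\mathbb R\times H\cong H\times\mathbb R\times H\cong E\times H\cong J\times H\cong H.$$
In the first, the real coordinate is $t=\ell(u)$. The third is given by $(y,t)\mapsto(y,g(y)+e^t)$, and the fourth by Lemma 4.1. The last is chosen so that $\ell$ takes the value $\log(s-m)$ on the image of $\{s\}\times H$. Their composition $h$ satisfies
$$f(x)+e^{\ell(u)}=s=m+e^{\ell(h(x,u))}.$$
This completes the proof of Theorem 1.4. □
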